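\documentclass[12pt]{amsart}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Argmin}{\mathop{\mathrm{Argmin}}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title[Error bounds and the optimal rate without second derivatives]{Error bound conditions and the optimal superlinear rate without second derivatives, for almost every linear perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study the problem $\min_{x\in S} f(x)-(a,x)$, where $S\subset\R^n$ is an arbitrary compact set and $f$ has a Lipschitz gradient. For almost every vector $a$ an error bound condition holds, and the gradient projection algorithm with a fixed small step converges linearly from every starting point. For the same $a$, a randomized combination of this algorithm with the modified Newton method almost surely comes within distance $\eps$ of a stationary point after at most
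\[
(2+o(1))\,\frac{\ln(1/\eps)}{\ln\ln(1/\eps)},\qquad \eps\to0,
\]
computations of a projection, a gradient and a function value. No method with a local oracle has a constant smaller than $2$ on this class of problems. If the gradient is only H\"older continuous, then no such method can guarantee superlinear convergence for almost every $a$. The results extend to composite problems with a proximal oracle. The term $o(1)$ is not uniform in general. For strongly convex problems with fixed dimension and constants we also prove a uniform estimate in the mean.
\end{abstract}

\maketitle

\section{Introduction}

Fast local convergence of optimization methods is usually derived from second order regularity of the function and of the set. We shall show that for a typical problem it needs no such regularity, and we shall find the best possible rate. Consider the family of problems
\begin{equation}\label{eq:main}
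\min_{x\in S}\ f(x)-(a,x),
\end{equation}
where $S\subset\R^n$ is compact and nonempty, and the gradient $f'$ is Lipschitz continuous. We call the vector $a\in\R^n$ a \emph{tilt}.

Balashov and Tremba \cite{BT} studied the case of a proximally smooth manifold $S=\{g=0\}$, where $f$ and $g$ have Lipschitz second derivatives. They proved that a nondegenerate problem satisfies an error bound (EB) condition with respect to its stationary points. They used this condition to pass from the gradient projection algorithm (GPA) to the modified Newton method (NM) for the Lagrange system. The GPA itself needs only a Lipschitz gradient and a metric projection. It is natural to ask whether, under these two assumptions alone, the EB condition is still typical and a Newton phase still accelerates the algorithm.

There are three obstacles.
\begin{itemize}
\item[(i)] An arbitrary set has no Lagrange system, and the projection onto it is set-valued and discontinuous.
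\item[(ii)] The Newton method for a Lipschitz equation can fail at starting points arbitrarily close to a solution \cite{Kummer}.
\item[(iii)] A Lipschitz map is differentiable almost everywhere, but this gives no rate of decay for the remainder.
\end{itemize}

For (i) we work on the graph of the projection, which has a Lipschitz parametrization. This gives the EB condition and linear convergence of the GPA for almost every tilt (Theorem~\ref{thm:EB}). For (ii) we replace the derivative by a matrix of finite differences taken at the current scale. For (iii) we use a theorem from harmonic analysis: at almost every point, the relative errors of affine approximation of a Lipschitz map at the scales $2^{-j}$ are \emph{square summable}. Thus at most scales the error is at most about $j^{-1/2}$, and one Newton step gains about $\frac12\log_2 j$ binary digits. These errors are controlled only in the mean, so we shift every Newton iterate at random.

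The main result (Theorem~\ref{thm:upper}) states that, for almost every tilt and with probability one, the resulting algorithm has the error at most
\[
k^{-(1/2-o(1))k}
\]
after $k$ projections and gradients. The exponent $1/2$ does not depend on the dimension, the set or the condition number. No method with a local oracle can guarantee a larger exponent, even for strongly convex functions of one variable. If the Lipschitz condition on $f'$ is weakened to a H\"older condition with any exponent below one, then superlinear convergence is lost (Theorem~\ref{thm:lower}). For strongly convex problems of fixed dimension we obtain the exact asymptotics of the smoothed oracle complexity (Theorem~\ref{thm:smoothed}). The worst-case complexity of such problems has the larger order $\ln(1/\eps)$ \cite{NY}.

Let us compare this with earlier work. Linear convergence under an EB condition goes back to Luo and Tseng \cite{LT}. Convergence of the GPA on nonconvex sets is known under the Kurdyka--\L ojasiewicz inequality or similar conditions \cite{ABS,BPT}. Nondegeneracy for almost every perturbation was proved for smooth nonlinear programs in \cite{SR} and for semi-algebraic problems in \cite{DIL}. For convex problems, a local EB condition for almost every tilt follows from Mignot's differentiability theorem \cite{Mignot}. The idea of applying Rademacher's theorem to Minty's parametrization \cite{Minty} of a monotone graph is taken from \cite{Mignot,Rock}.

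Known superlinear methods for nonsmooth problems rely on semismoothness \cite{QS,GO}, or on prox-regularity together with second order conditions at the solution \cite{TSP}. An estimate of the form $(C/k)^{k/2}$ was proved for quasi-Newton methods by Rodomanov and Nesterov \cite{RN}, for strongly convex functions with a Lipschitz-type condition on the Hessian. We make none of these assumptions, and instead exclude a null set of tilts. We know of no earlier superlinear rate, or lower bound, in this setting. Smoothed complexity was introduced in \cite{ST}; see \cite{CC} for a recent study in continuous optimization.

Our estimates are asymptotic and assume exact arithmetic. In the nonconvex case we do not bound the time that passes before the fast convergence starts.

Section~\ref{sec:basics} contains notation and standard facts. The algorithm and all the results are stated in section~\ref{sec:main}. The proofs are placed in the Appendix.

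\section{Base notations and methods}\label{sec:basics}

We write $(x,y)$ and $\|x\|$ for the inner product and the norm in $\R^n$, $e_1,\dots,e_n$ for the standard basis, $B_r(x)$ for a closed ball, and $\rho(x,Q)$ for the distance to a set $Q$. The letters $C$ and $c$ denote positive constants which may change from line to line.

It costs nothing to treat the more general problem
\begin{equation}\label{eq:composite}
\min_{x\in\R^n}\ \Phi_a(x),\qquad \Phi_a(x)=f(x)+h(x)-(a,x).
\end{equation}
Everywhere except Theorem~\ref{thm:lower}(b) we assume the following.
\begin{itemize}
\item[(A)] The gradient $f'$ is Lipschitz on $\R^n$ with constant $L>0$. The function $h:\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous, bounded from below and not identically $+\infty$. Finally, $(f(x)+h(x))/\|x\|\to+\infty$ as $\|x\|\to\infty$.
\end{itemize}
Problem \eqref{eq:main} corresponds to $h=0$ on $S$ and $h=+\infty$ outside $S$. By (A), all lower level sets of $\Phi_a$ are compact. We fix a step-size $0<\gamma<1/L$ and put $\tau=\gamma/2$.

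\subsection{Stationary conditions}

For $\lambda>0$ let
\[
P_\lambda(y)=\Argmin_{x}\Big\{h(x)+\frac1{2\lambda}\|x-y\|^2\Big\}.
\]
This mapping has nonempty values and a closed graph, and it is bounded on bounded sets. In problem \eqref{eq:main} it is the metric projection $P_S$ for every $\lambda$. For $x\in P_\lambda(y)$ define the \emph{residual}
\[
F_\lambda(x,y)=f'(x)-a+\frac{y-x}{\lambda}.
\]
The set of \emph{stationary points} is
\[
\Omega=\Omega_\gamma(a)=\{x:\ x\in P_\gamma(x-\gamma(f'(x)-a))\}.
\]
In other words, $x\in\Omega$ if $x\in P_\gamma(y)$ and $F_\gamma(x,y)=0$ for some $y$.

In problem \eqref{eq:main} every $x\in\Omega$ satisfies $a-f'(x)\in\N(S,x)$, where $\N(S,x)$ is the cone of proximal normals. Suppose that $S$ is proximally smooth with constant $R$. Then this cone is closed and convex, and $P_S(x+p)=\{x\}$ for all $p\in\N(S,x)$ with $\|p\|<R$ \cite{CSW}. Hence for $\gamma\max_S\|f'-a\|<R$ the set $\Omega$ consists of all $x\in S$ with $a-f'(x)\in\N(S,x)$, as in \cite{BT}.

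\subsection{The gradient projection algorithm}

A step of the GPA takes a point $x$ to any point
\begin{equation}\label{eq:step}
\bar x\in P_\gamma(y),\qquad y=x-\gamma(f'(x)-a).
\end{equation}
For a general $h$ this is the proximal gradient method. The next estimates are standard.

\begin{lemma}\label{lem:basic}
Put $c_0=\frac12(\frac1\gamma-L)$. In \eqref{eq:step} we have
\begin{equation}\label{eq:descent}
\Phi_a(\bar x)\le\Phi_a(x)-c_0\|x-\bar x\|^2,\qquad
\|F_\gamma(\bar x,y)\|\le\Big(L+\frac1\gamma\Big)\|x-\bar x\|.
\end{equation}
For all $\lambda>0$, $y,w\in\R^n$ and $x\in P_\lambda(y)$,
\begin{equation}\label{eq:value}
\Phi_a(x)\le\Phi_a(w)+(F_\lambda(x,y),x-w)+\frac12\Big(L+\frac1\lambda\Big)\|x-w\|^2 .
\end{equation}
\end{lemma}

By \eqref{eq:descent} every global minimizer belongs to $\Omega$, so $\Omega\ne\emptyset$.

\subsection{Complexity of a method}

One \emph{call} of the oracle takes $y$ and $\lambda$ and returns some point $x\in P_\lambda(y)$ together with $f'(x)$ and $\Phi_a(x)$. The choice of $x$ can follow any measurable rule. For $h=0$ this is the usual first order oracle.

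A \emph{method} knows $a$ and a starting point $x_0$ with $h(x_0)<\infty$, together with $f'(x_0)$. It chooses each call, and an approximation $x^{(k)}$ after $k$ calls, as measurable functions of $a$, of the previous answers and of a random seed. For a solution $x_*$ put
\[
N(\eps)=\inf\{k:\ \|x^{(k)}-x_*\|\le\eps\},\qquad
\Lambda(\eps)=\frac{\ln(1/\eps)}{\ln\ln(1/\eps)} .
\]
In the lower bounds we have $h=0$, and we allow any measurable \emph{local} oracle. This means that the answer at $y$ is the same for any two functions which coincide near $y$. For example, the oracle may return generalized Hessians.

\subsection{Affine approximation of Lipschitz maps}

Let $G:\R^n\to\R^p$ be Lipschitz. Given a point $z$ and $p\times n$ matrices $G_j$, $j\ge0$, define $\omega_j(z)\ge0$ by
\begin{equation}\label{eq:omega}
\omega_j(z)^2=\|G_{j+1}-G_j\|^2+2^{j(n+2)}\int_{\|u\|\le5\cdot2^{-j}}\|G(z+u)-G(z)-G_ju\|^2\,du .
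\end{equation}
We call $z$ a \emph{good point} of $G$ if $G$ is differentiable at $z$ and $\sum_j\omega_j(z)^2<\infty$ for some matrices $G_j\to G'(z)$. The next statement is a form of Dorronsoro's theorem \cite{Dor}. Its short proof is included in the Appendix.

\begin{proposition}\label{prop:square}
Suppose that $G$ is Lipschitz and has compact support. Let $G_j=(G'*\psi_j)(z)$, where $\psi_j$ is the Gaussian kernel with Fourier transform $\exp(-4^{-j}\|\zeta\|^2)$. Then
\begin{equation}\label{eq:square}
\int_{\R^n}\sum_{j\ge0}\omega_j(z)^2\,dz\le C(n,p)\int_{\R^n}\|G'(z)\|^2\,dz .
\end{equation}
Consequently, almost every point is good for any given Lipschitz map.
\end{proposition}

Note that \eqref{eq:omega} compares $G$ with a matrix which depends on the scale. For this reason the matrix in the Newton method has to be renewed from time to time.

\section{Main results}\label{sec:main}

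\subsection{Combined algorithm: the GPA and the randomized NM}

Below $F(y)$ stands for $F_\tau(x,y)$, where $x\in P_\tau(y)$ is the point returned by the oracle. The vectors $\xi,\xi_i$ are drawn afresh in every cycle. They are independent and uniformly distributed in $B_1(0)$.

\begin{framed}
\noindent\textbf{Combined algorithm: GPA + randomized NM}

\medskip
\noindent Take any $x_0$ with $h(x_0)<\infty$. For $s=0,1,\dots$ perform the following cycle.

\medskip
\noindent\textbf{Step 1. Gradient projection.} Find $\bar x\in P_\gamma(x_s-\gamma(f'(x_s)-a))$ and put $r=r_s=\|x_s-\bar x\|$. If $r=0$, stop.

\medskip
\noindent\textbf{Step 2. Difference matrix.} Put
\[
t=t_s=\max\{3,\ln(1/r)\},\qquad m=\lceil\ln t\rceil,\qquad q=\min\Big\{\frac12,\frac{\ln^4t}{\sqrt t}\Big\},
\]
$v_0=x_s-\tau(f'(x_s)-a)$ and $u=v_0+r\xi$. Form the matrix $D$ with the columns
\[
De_i=\frac{F(u+re_i)-F(u)}{r},\qquad i=1,\dots,n.
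\]
If $D$ is singular, put $x_{s+1}=\bar x$ and end the cycle.

\medskip
\noindent\textbf{Step 3. Modified Newton method.} For $i=0,\dots,m-1$ put
\[
u_i=v_i+q^ir\,\xi_i,\qquad v_{i+1}=u_i-D^{-1}F(u_i).
\]

\noindent\textbf{Step 4. Comparison.} Find $\widehat x\in P_\tau(v_m)$. Put $x_{s+1}=\widehat x$ if $\Phi_a(\widehat x)<\Phi_a(\bar x)$, and $x_{s+1}=\bar x$ otherwise.
\end{framed}

The approximation $x^{(k)}$ is the last point $x_s$ found within $k$ calls. We make three comments.

\begin{enumerate}
\item A cycle takes at most $m+n+3$ calls. One matrix serves for $m$ steps, as in Shamanskii's method \cite{Sham}. Since $m\to\infty$, the dimension disappears from the leading term of the complexity.
\item Only the constant $L$ has to be known. The comparison in Step~4 takes the place of the switching constant of \cite{BT}. In problem \eqref{eq:main} all points $x_s$ belong to $S$.
\item The formulas for $m$ and $q$ are chosen for the asymptotic analysis. We have not tuned them for practical accuracies.
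\end{enumerate}

\subsection{Nondegenerate tilts and error bound conditions}

Let $x_i\in P_\lambda(y_i)$, $i=1,2$. Adding the two inequalities of optimality, we get $(x_1-x_2,y_1-y_2)\ge0$. Hence for $z_i=x_i+y_i$
\begin{equation}\label{eq:minty}
\|x_1-x_2\|^2+\|y_1-y_2\|^2\le\|z_1-z_2\|^2 .
\end{equation}
So the set $Z_\lambda=\{x+y:\ x\in P_\lambda(y)\}$ is closed, and $x$ is a $1$-Lipschitz function of $z\in Z_\lambda$. By Kirszbraun's theorem this function has a $1$-Lipschitz extension $X_\lambda:\R^n\to\R^n$, which we fix. Put
\[
Y_\lambda(z)=z-X_\lambda(z),\qquad H_\lambda(z)=f'(X_\lambda(z))+\frac{Y_\lambda(z)-X_\lambda(z)}{\lambda}.
\]
These maps are Lipschitz and do not depend on $a$. For $x\in P_\lambda(y)$ we have
\begin{equation}\label{eq:FH}
F_\lambda(x,y)=H_\lambda(x+y)-a .
\end{equation}

\begin{definition}\label{def:nondeg}
A tilt $a$ is \emph{\bf nondegenerate} if, for $\lambda=\gamma$ and for $\lambda=\tau$, every solution $z$ of the equation $H_\lambda(z)=a$ is a good point of the map $(Y_\lambda,H_\lambda)$ and the matrix $H_\lambda'(z)$ is invertible.
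\end{definition}

\begin{theorem}\label{thm:EB}
Assume \textup{(A)} and fix $0<\gamma<1/L$. Then almost every $a\in\R^n$ is nondegenerate. For a nondegenerate $a$ the following holds.
\begin{enumerate}
\item[(a)] Every bounded set contains only finitely many points of $\Omega$.
\item[(b)] For every bounded set $Q$ there is $\nu>0$ such that
\[
\nu\,\rho(x,\Omega)\le\|x-\bar x\|/\gamma
\]
for all $x\in Q$ and all $\bar x$ from \eqref{eq:step}.
\item[(c)] From any starting point, and for any choice of $\bar x$ in \eqref{eq:step}, the iterates $x_k$ of the GPA converge to some $x_*\in\Omega$, and $\|x_k-x_*\|\le C\vartheta^k$ for some $C$ and $\vartheta<1$.
\end{enumerate}
\end{theorem}

In particular, both EB conditions of \cite{BT} are typical on every compact proximally smooth set, which need not be a manifold.

\begin{corollary}\label{cor:tEB}
In problem \eqref{eq:main} let $S$ be compact and proximally smooth and let $f'$ be Lipschitz. Put $\Omega=\{x\in S:\ a-f'(x)\in\N(S,x)\}$. For almost every $a$ the set $\Omega$ is finite, and the tangent EB condition
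\[
\mu\,\rho(x,\Omega)\le\rho\big(a-f'(x),\N(S,x)\big),\qquad x\in S,
\]
holds with some $\mu>0$. For such $a$, the gradient EB condition of Theorem~\ref{thm:EB}\textup{(b)} holds on $S$ with one constant $\nu$ for all sufficiently small $\gamma$.
\end{corollary}

The proofs are given in section~\ref{sec:proof-EB}.

\subsection{Convergence of the Algorithm}

The next lemma takes the place of the Lipschitz condition for second derivatives. It also explains the half step $\tau$ in the Newton phase: this step makes the projection stable at the solution.

\begin{lemma}\label{lem:local}
Let $a$ be nondegenerate, $x_*\in\Omega$ and $y_*=x_*-\tau(f'(x_*)-a)$.
\begin{enumerate}
\item[(a)] For all $y$ and all $x\in P_\tau(y)$,
\[
\|x-x_*\|\le4\|y-y_*\|,\qquad \Phi_a(x)\le\Phi_a(x_*)+C(L,\gamma)\|y-y_*\|^2 .
\]
\item[(b)] There is an invertible matrix $A$ such that $F_\tau(x,y)=A(y-y_*)+o(\|y-y_*\|)$ as $y\to y_*$, uniformly in $x\in P_\tau(y)$.
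\item[(c)] For large $j$ there are matrices $A_j\to A$ and numbers $\beta_j$ with
\[
\sum_j\beta_j^2<\infty,\qquad\|A_{j+1}-A_j\|\le\beta_j ,
\]
and with the following property. For every $\eta>0$ the inequality
\begin{equation}\label{eq:approx}
\|F_\tau(x,y)-A_j(y-y_*)\|\le\eta2^{-j}\qquad\text{for all }x\in P_\tau(y)
\end{equation}
holds for all $y\in B_{2^{-j}}(y_*)$ outside a set of measure at most $\beta_j^2\eta^{-2}2^{-jn}$.
\end{enumerate}
\end{lemma}

Fix $K\ge1$. For $r>0$ let $j(r)$ be the integer $j$ with $2^{-j-1}<(K+2)r\le2^{-j}$. We call a cycle \emph{successful} for $x_*$ if $D$ is invertible and $\|v_m-y_*\|\le Kq^mr$.

\begin{lemma}\label{lem:cycle}
Under the conditions of Lemma~\ref{lem:local} there are $\bar r>0$ and $C$ with the following property. Suppose that a cycle starts with $0<r\le\bar r$ and $\|v_0-y_*\|\le Kr$, and put $j=j(r)$.
\begin{enumerate}
\item[(a)] For all values of the random vectors, $D$ is invertible and $\|v_m-y_*\|\le K2^{-m}r$.
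\item[(b)] Conditionally on everything that precedes Step~2, the cycle is unsuccessful with probability at most
\[
p_j=\frac{Cj}{\ln^6j}\sum_{l=j}^{j+\lceil\ln^2j\rceil}\beta_l^2 .
\]
\end{enumerate}
\end{lemma}

These lemmas lead to our main theorem.

\begin{theorem}\label{thm:upper}
Assume \textup{(A)} and fix $0<\gamma<1/L$. Let $a$ be nondegenerate, which is true for almost every $a\in\R^n$. Then for every starting point, with probability one, the Algorithm either stops at a point of $\Omega$ or converges to a point $x_*\in\Omega$ with the rate
\[
\|x^{(k)}-x_*\|\le k^{-(1/2-o(1))k},\qquad k\to\infty .
\]
In particular, $N(\eps)\le(2+o(1))\Lambda(\eps)$ as $\eps\to0$. The terms $o(1)$ may depend on the problem, the tilt and the run of the Algorithm.
\end{theorem}

The proofs are given in sections~\ref{sec:proof-local}--\ref{sec:proof-upper}. As in \cite{BT}, the limit is a stationary point and need not be a minimizer.

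\subsection{Optimality of the rate}

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $h=0$. Consider any deterministic or randomized method with a local oracle. Denote by $x_*$ the minimizer of $f(x)-(a,x)$.
\begin{enumerate}
\item[(a)] There is a function $f$, strongly convex with constant $1$ and with a $2$-Lipschitz gradient, such that for almost every $a\in\R^n$, with probability one,
\[
\liminf_{\eps\to0}\frac{N(\eps)}{\Lambda(\eps)}\ge2 .
\]
\item[(b)] For every $\alpha\in(0,1)$ there is a strictly convex function $f$ such that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, $\|f'(x)-f'(y)\|\le C\|x-y\|^\alpha$ for $\|x-y\|\le1$, and for almost every $a\in\R^n$, with probability one,
\[
\liminf_{\eps\to0}\frac{N(\eps)}{\ln(1/\eps)}>0 .
\]
\end{enumerate}
\end{theorem}

A method can compute the projection onto a ball by itself. So the same bounds hold in problem \eqref{eq:main} on a ball, for almost every tilt with an interior minimizer.

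For strongly convex problems the estimates are uniform. Fix $n$, $\sigma>0$ and $0<2\varkappa\le L$. Let $\mathcal C$ be the class of triples $(f,h,x_0)$ such that (A) holds, $f$ is strongly convex with constant $\varkappa$, $h$ is convex, and $\Phi_0(x_0)-\min\Phi_0\le1$. Define the \emph{smoothed complexity}
\[
\mathfrak N(\eps)=\inf_{\text{methods}}\ \sup_{(f,h,x_0)\in\mathcal C}\ \E\,N(\eps).
\]
Here the mean is taken over the seed and over a tilt uniformly distributed in $B_\sigma(0)$.

\begin{theorem}\label{thm:smoothed}
For all fixed $n\ge1$, $\sigma>0$ and $0<2\varkappa\le L$,
\[
\lim_{\eps\to0}\frac{\mathfrak N(\eps)}{\Lambda(\eps)}=2 .
\]
The Algorithm with $\gamma=1/(2L)$ attains this limit.
\end{theorem}

These theorems are proved in sections~\ref{sec:proof-lower} and~\ref{sec:proof-smoothed}.

\section{Appendix: proofs}

\subsection{Proof of Lemma~\ref{lem:basic} and Proposition~\ref{prop:square}}

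\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Comparing $\bar x$ with $x$ in the definition of $P_\gamma(y)$, we get
\[
h(\bar x)+(f'(x)-a,\bar x-x)+\frac1{2\gamma}\|\bar x-x\|^2\le h(x).
\]
Together with $f(\bar x)\le f(x)+(f'(x),\bar x-x)+\frac L2\|\bar x-x\|^2$ this gives the first inequality in \eqref{eq:descent}. The second follows from $F_\gamma(\bar x,y)=f'(\bar x)-f'(x)+(x-\bar x)/\gamma$.

If $x\in P_\lambda(y)$, then comparison with $w$ gives
\[
h(x)\le h(w)+\frac1\lambda(y-x,x-w)+\frac1{2\lambda}\|x-w\|^2 .
\]
Adding $f(x)\le f(w)+(f'(x),x-w)+\frac L2\|x-w\|^2$ and the linear terms, we obtain \eqref{eq:value}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
It suffices to consider a scalar function $G$. Put $\varrho=2^{-j}\|\zeta\|$ and let $\|u\|\le5\cdot2^{-j}$. The function $z\mapsto2^j(G(z+u)-G(z)-G_j(z)u)$ is obtained from $G$ by the Fourier multiplier
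\[
2^j\big(e^{i(\zeta,u)}-1-i(\zeta,u)e^{-\varrho^2}\big).
\]
Its modulus is at most $C2^j\min\{\varrho^2,1\}=C\|\zeta\|\min\{\varrho,1/\varrho\}$. The multiplier of $G_{j+1}-G_j$ has the norm $\|\zeta\|(e^{-\varrho^2/4}-e^{-\varrho^2})$ and satisfies the same bound. The sum of $\min\{\varrho,1/\varrho\}^2$ over $j$ is bounded by an absolute constant. Now \eqref{eq:square} follows from the theorems of Plancherel and Fubini.

Almost everywhere $G$ is differentiable and $G_j(z)\to G'(z)$. So almost every point is good. To be a good point is a local property, and multiplication by cut-off functions removes the assumption about the support.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:EB} and Corollary~\ref{cor:tEB}}\label{sec:proof-EB}

\begin{proof}[Proof of Theorem~\ref{thm:EB}]
The points which are not good for $(Y_\lambda,H_\lambda)$ form a null set. Its image under the Lipschitz map $H_\lambda:\R^n\to\R^n$ is null. By the area formula \cite[Ch.~3]{EG} the image of $\{z:\det H_\lambda'(z)=0\}$ is null too. Hence almost every $a$ is nondegenerate. Fix a nondegenerate $a$.

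(a) Let $Z_*=\{z\in Z_\gamma:\ H_\gamma(z)=a\}$. This set is closed. By \eqref{eq:FH} the map $X_\gamma$ is a bijection of $Z_*$ onto $\Omega$, with the inverse $x\mapsto2x-\gamma(f'(x)-a)$. At each $z_*\in Z_*$ the derivative of $H_\gamma$ exists and is invertible. So in an open neighborhood of $z_*$
\begin{equation}\label{eq:isolated}
\|H_\gamma(z)-a\|\ge c(z_*)\|z-z_*\| .
\end{equation}
Thus $Z_*$ is closed and discrete, which proves (a).

(b) Let $Z'\subset Z_\gamma$ be compact. Remove from $Z'$ the neighborhoods of the finitely many points of $Z_*\cap Z'$ where \eqref{eq:isolated} holds. On the remaining compact set $\|H_\gamma-a\|$ is bounded away from zero, and $\rho(\cdot,Z_*)$ is bounded. Hence there is $\mu>0$ such that
\begin{equation}\label{eq:graphEB}
\mu\,\rho(x,\Omega)\le\mu\,\rho(x+y,Z_*)\le\|F_\gamma(x,y)\|\qquad\text{if }x\in P_\gamma(y),\ x+y\in Z' .
\end{equation}
For $x\in Q$ the points $\bar x+y$ from \eqref{eq:step} lie in one compact subset of $Z_\gamma$. By \eqref{eq:graphEB} and \eqref{eq:descent},
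\begin{equation}\label{eq:gEB}
\rho(x,\Omega)\le\|x-\bar x\|+\rho(\bar x,\Omega)\le\Big(\gamma+\frac{1+\gamma L}{\mu}\Big)\frac{\|x-\bar x\|}{\gamma}.
\end{equation}

(c) After the first step the iterates lie in a compact lower level set, and $\Phi_a(x_k)$ decreases to a limit $\Phi_*$. Put $\Delta_k=\Phi_a(x_k)-\Phi_*$ and $r_k=\|x_k-x_{k+1}\|$. By \eqref{eq:descent}, $c_0r_k^2\le\Delta_k-\Delta_{k+1}$, so $r_k\to0$.

By (a) and (b) there are points $x_*^k$ in a finite subset of $\Omega$ with $\|x_k-x_*^k\|\le Cr_k$. A point which occurs among the $x_*^k$ infinitely often is a limit point of $x_k$. By lower semicontinuity, $\Phi_a(x_*^k)\le\Phi_*$ for all large $k$. Apply \eqref{eq:value} to the point $x_{k+1}$ with $w=x_*^k$ and use \eqref{eq:descent}. For large $k$ we get
\begin{equation}\label{eq:linear}
\Delta_{k+1}\le Cr_k^2\le\frac{C}{c_0}(\Delta_k-\Delta_{k+1}).
\end{equation}
So $\Delta_k$ and $r_k$ are bounded by decreasing geometric progressions, and $x_k$ converges with a linear rate. The limit belongs to the closed set $\Omega$.
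\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tEB}]
Almost every $a$ is nondegenerate for all rational step-sizes in $(0,1/L)$ simultaneously. Choose such a step-size $\gamma$ with $\gamma\max_S\|f'-a\|<R$. Then $\Omega=\Omega_\gamma(a)$, and this set is finite.

For $x\in S$ let $p$ be the point of $\N(S,x)$ nearest to $a-f'(x)$. We have $\|p\|\le\|a-f'(x)\|$, hence $x\in P_S(x+\gamma p)$ and $F_\gamma(x,x+\gamma p)=f'(x)-a+p$. Now \eqref{eq:graphEB} is the tangent EB condition.

For any step-size the vector $(y-\bar x)/\gamma$ in \eqref{eq:step} belongs to $\N(S,\bar x)$. So the tangent EB condition gives $\mu\rho(\bar x,\Omega)\le\|F_\gamma(\bar x,y)\|$, and \eqref{eq:gEB} holds with the same $\mu$ for all small $\gamma$. This last step is the argument of \cite{BT}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:proof-local}

\begin{proof}
(a) The inclusions $x_*\in\Omega$ and $x\in P_\tau(y)$ give, respectively,
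\begin{align*}
h(x)-h(x_*)&\ge(a-f'(x_*),x-x_*)-\frac1{2\gamma}\|x-x_*\|^2,\\
h(x)-h(x_*)&\le\frac1\tau(y-x_*,x-x_*)-\frac1{2\tau}\|x-x_*\|^2 .
\end{align*}
Since $\gamma=2\tau$, it follows that $\frac14\|x-x_*\|^2\le(y-y_*,x-x_*)$. This proves the first inequality. In particular $P_\tau(y_*)=\{x_*\}$.

Omit the index $\tau$ and put $z_*=x_*+y_*$, $z=x+y$. Then $H(z_*)=a$ and
\begin{equation}\label{eq:transfer}
\|z-z_*\|\le5\|y-y_*\|,\quad y-y_*=Y(z)-Y(z_*),\quad F(x,y)=H(z)-H(z_*).
\end{equation}
Thus $\|F(x,y)\|\le C(L,\gamma)\|y-y_*\|$, and \eqref{eq:value} with $w=x_*$ gives the second inequality.

(b) By Definition~\ref{def:nondeg}, $z_*$ is a good point of $G=(Y,H)$. By \eqref{eq:transfer},
\[
y-y_*=Y'(z_*)(z-z_*)+o(\|y-y_*\|).
\]
The vector $y-y_*$ can have any direction. Therefore no nonzero vector is orthogonal to the range of $Y'(z_*)$, and this matrix is invertible. Statement (b) follows with $A=H'(z_*)Y'(z_*)^{-1}$.

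(c) Let $G_j=(Y_j,H_j)$ be the matrices from the definition of a good point. For large $j$ put $A_j=H_jY_j^{-1}$. Then $A_j\to A$ and $\|A_{j+1}-A_j\|\le C\omega_j(z_*)$. Write
\[
R_j(z)=G(z)-G(z_*)-G_j(z-z_*)=(R_j^Y(z),R_j^H(z)).
\]
By \eqref{eq:transfer},
\[
F(x,y)-A_j(y-y_*)=R_j^H(z)-A_jR_j^Y(z).
\]
So if \eqref{eq:approx} fails at $y\in B_{2^{-j}}(y_*)$, then $y$ lies in the image under $Y$ of the set
\[
\{z\in B_{5\cdot2^{-j}}(z_*):\ \|R_j(z)\|\ge c\eta2^{-j}\}.
\]
By \eqref{eq:omega} and Chebyshev's inequality, this compact set has measure at most $C\omega_j(z_*)^2\eta^{-2}2^{-jn}$. The Lipschitz map $Y$ increases measure by at most a constant factor. It remains to take $\beta_j=C\omega_j(z_*)$ with a large $C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cycle}}

\begin{proof}
(a) The points $u$ and $u+re_i$ lie in $B_{(K+2)r}(y_*)$. By Lemma~\ref{lem:local}(b), $D\to A$ as $r\to0$, uniformly in all choices. Hence for small $r$ the matrix $D$ is invertible and
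\[
\|y-D^{-1}F(y)-y_*\|\le\tfrac14\|y-y_*\|,\qquad y\in B_{(K+2)r}(y_*).
\]
If $\|v_i-y_*\|\le K2^{-i}r$, then $\|u_i-y_*\|\le(K+1)2^{-i}r$ because $q\le\frac12$. So $\|v_{i+1}-y_*\|\le K2^{-i-1}r$, and (a) follows by induction.

(b) We have $t=j\ln2+O(1)$. For small $r$ we also have $q=t^{-1/2}\ln^4t$, so $q^{-2}\le Cj/\ln^8j$. Put
\[
w=\lceil\ln^2j\rceil,\qquad b^2=\sum_{l=j}^{j+w}\beta_l^2,\qquad j_i=j(q^ir),\qquad\eta=c_1q,
\]
where the small constant $c_1$ is chosen below. Since $1+m\log_2(1/q)=(\frac1{2\ln2}+o(1))\ln^2j$, we have $j\le j_i\le j+w$ for $0\le i\le m$.

It suffices to bound the probability of failure by $Cwb^2/\eta^2$. We may therefore assume that $wb^2\le\eta^2$. Then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:drift}
\|A_{j_i}-A_j\|\le\sqrt w\,b\le\eta,\qquad0\le i\le m.
\end{equation}

Each of the points $u,u+re_1,\dots,u+re_n$ is uniformly distributed in a ball of radius $r\ge c2^{-j}$ inside $B_{2^{-j}}(y_*)$. By Lemma~\ref{lem:local}(c), all of them satisfy \eqref{eq:approx} except with probability $Cb^2/\eta^2$. In this case $\|D-A_j\|\le C\eta$. As $\|A_j^{-1}\|\le C$ and $\eta$ is small, $D$ is invertible and $\|D^{-1}\|\le C$.

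Suppose in addition that $\|v_i-y_*\|\le Kq^ir$, which is true for $i=0$. Conditionally on the past, $u_i$ is uniformly distributed in a ball of radius $q^ir\ge c2^{-j_i}$ inside $B_{2^{-j_i}}(y_*)$. So $u_i$ satisfies \eqref{eq:approx} with the index $j_i$, except with probability $Cb^2/\eta^2$. If it does, then by \eqref{eq:drift}
\[
\|v_{i+1}-y_*\|\le\|D^{-1}\|\big(\|D-A_{j_i}\|\,\|u_i-y_*\|+\eta2^{-j_i}\big)\le C_1\eta\,q^ir .
\]
The constant $C_1$ does not depend on $c_1\le1$. For $c_1=\min\{1,1/C_1\}$ we get $\|v_{i+1}-y_*\|\le Kq^{i+1}r$. The total probability of failure is at most $C(m+1)b^2/\eta^2\le Cwb^2/\eta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

\begin{proof}
If $r_s=0$, then $x_s\in\Omega$. Consider a run which does not stop.

\emph{Convergence.} By Step~4 and \eqref{eq:descent}, $\Phi_a(x_{s+1})\le\Phi_a(x_s)-c_0r_s^2$. So the points $x_s$ stay in a fixed compact set, $\Phi_a(x_s)$ decreases to a limit $\Phi_*$, and
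\[
c_0r_s^2\le\Phi_a(x_s)-\Phi_*\to0 .
\]
By Theorem~\ref{thm:EB} there are a finite set $\Omega'\subset\Omega$ and a constant $K\ge1$, both independent of the run, and points $x_*^s\in\Omega'$ with $\|x_s-x_*^s\|\le Kr_s/2$. Let $y_*^s$ correspond to $x_*^s$ as in Lemma~\ref{lem:local}. In the cycle $s$ we have
\[
\|v_0-y_*^s\|\le(1+\tau L)\|x_s-x_*^s\|\le Kr_s ,
\]
so Lemma~\ref{lem:cycle} applies for all large $s$. As in the proof of Theorem~\ref{thm:EB}(c), $\Phi_a(x_*^s)\le\Phi_*$ for large $s$. For such $s$, Lemma~\ref{lem:local}(a) gives
\begin{equation}\label{eq:next}
c_0r_{s+1}^2\le\Phi_a(x_{s+1})-\Phi_*\le\Phi_a(\widehat x)-\Phi_a(x_*^s)\le C\|v_m-y_*^s\|^2 .
\end{equation}
This holds whichever point is accepted in Step~4.

By Lemma~\ref{lem:cycle}(a), $r_{s+1}\le C2^{-m}r_s\le r_s/2$ for large $s$. Both $\bar x$ and $\widehat x$ lie within $Cr_s$ of $x_s$, the latter by Lemmas~\ref{lem:local}(a) and~\ref{lem:cycle}(a). Hence $x_s$ converges to some $x_*\in\Omega'$, and $x_*^s=x_*$ for large $s$.

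\emph{Unsuccessful cycles are rare.} Fix any point of $\Omega'$ and the corresponding $y_*$, $\beta_l$, $p_j$. For a large $j$ consider the first cycle with $j(r)=j$ and $\|v_0-y_*\|\le Kr$. Put $\chi_j=1$ if such a cycle exists and is unsuccessful, and $\chi_j=0$ otherwise. This cycle is recognized before its Step~2, so $\E\chi_j\le p_j$. A number $\beta_l^2$ enters at most $\ln^2l+2$ of the sums which define the $p_j$, and $\ln j\sim\ln l$ for these $j$. Therefore
\begin{equation}\label{eq:sum}
\sum_j\frac{\ln^4j}{j}\,p_j\le C\sum_l\beta_l^2<\infty .
\end{equation}
Hence with probability one $\sum_j\chi_jj^{-1}\ln^4j<\infty$, and so $\sum_{j\le J}\chi_j=O(J/\ln^4J)$. This holds simultaneously for all points of the finite set $\Omega'$, in particular for the limit of the run.

The indices $j(r_s)$ eventually increase strictly. So all but finitely many cycles are the first ones with their index. Let $U(T)$ be the number of cycles with $t_s<T$ which are unsuccessful for the limit $x_*$. We have proved that $U(T)=O(T/\ln^4T)$ with probability one.

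\emph{The number of calls.} After finitely many cycles the following is true.
\begin{itemize}
\item[(P1)] $t_{s+1}\ge t_s-C$, and for every interval of length $1$ there are at most $C$ cycles with $t_s$ in this interval.
\item[(P2)] $t_{s+1}\ge t_s+m\ln(1/q)-C$ if $t_s$ is large and the cycle is successful.
\end{itemize}
Indeed, (P1) follows from $r_{s+1}\le r_s/2$, and (P2) follows from \eqref{eq:next}.

Consider the cycles which precede the first $s$ with $t_s\ge T$. At most $CT/\ln^3T$ of them have $t_s\le T/\ln^3T$. Let $V$ be the number of successful cycles among the others. By (P2) each of these increases $t$ by at least $(\frac12-o(1))\ln^2T$. Summing the increments of $t$ over all the cycles under consideration except the last one, we get
\[
(V-1)\big(\tfrac12-o(1)\big)\ln^2T\le T+C\big(U(T)+T/\ln^3T\big).
\]
Each cycle takes at most $\ln T+n+4$ calls. So the total number of calls in these cycles is at most
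\begin{equation}\label{eq:count}
(2+o(1))\frac{T}{\ln T}+C\,U(T)\ln T .
\end{equation}
The second term is $o(T/\ln T)$. For large $T$, all later iterates satisfy $\|x_s-x_*\|\le Kr_s\le Ke^{-T}$. Taking $T=\ln(K/\eps)$, we see that $\|x^{(k)}-x_*\|\le\eps$ for all $k\ge(2+o(1))\Lambda(\eps)$. This gives both estimates of the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

We construct a random function whose minimizer lies in a sequence of nested intervals, so that one call rarely reveals more than one of them. Nested constructions are classical in lower bounds \cite{NY,BGP}. The pattern of slopes below is similar to that of Kahane's martingale \cite{Kahane}.

\begin{proof}
\emph{The function.} Define $W$ on $[0,1]$ by $W(u)=u$ on $[0,\frac14]$, $W(u)=\frac12-u$ on $[\frac14,\frac34]$, and $W(u)=u-1$ on $[\frac34,1]$. Then $W(0)=W(1)=0$, $\int_0^1W=0$ and $W'=\pm1$. For $k\ge0$ put $\bar k=k+4$ and choose the parameters
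\begin{align*}
\text{(a)}\quad&d(s)=(s-1)(2-s),&&\delta_k=\frac1{\sqrt{\bar k}\,\ln\bar k},&&\eta_k=\frac1{\ln\bar k},&&M_k=4\big\lceil\sqrt{\bar k}\,\ln^3\bar k\big\rceil;\\
\text{(b)}\quad&d(s)=s,&&\delta_k=\frac12,&&\eta_k=\frac1{50},&&M_k=M .
\end{align*}
Here $M\ge800$ is a multiple of $4$ with $M^{1-\alpha}\ge\frac32$. In both cases $\delta_k\le\frac12$.

The intervals of level $0$ are $[i,i+1]$, $i\in\mathbb Z$. Each closed interval of level $k$ has length $\ell_k$ and is divided into $M_k$ equal closed intervals of level $k+1$. To all these intervals $I$ assign independent variables $\theta_I$, uniform on $[-1,1]$.

Put $\varphi_0(x)=\frac32x$. If $\varphi_k$ is affine with slope $s_I$ on an interval $I=[b,b+\ell_k]$ of level $k$, define
\begin{equation}\label{eq:phi}
\varphi_{k+1}(x)=\varphi_k(x)+\theta_I\delta_k\,d(s_I)\,\ell_k\,W_I(x),\qquad W_I(x)=W\Big(\frac{x-b}{\ell_k}\Big),\quad x\in I .
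\end{equation}
This function is affine on the intervals of level $k+1$. Its slopes $s_I\pm\theta_I\delta_kd(s_I)$ belong to $[\frac12s_I,\frac32s_I]$, and in case (a) they also belong to $(1,2)$.

The functions $\varphi_k$ converge uniformly to an increasing homeomorphism $\varphi$ of $\R$, which coincides with $\varphi_k$ at the endpoints of the intervals of level $k$. In case (a) all difference quotients of $\varphi$ lie in $[1,2]$. In case (b) the image of an interval of level $k$ has length at most $(\frac32)^{k+1}\ell_k\le\frac32\ell_k^\alpha$, so $\varphi$ is $\alpha$-H\"older at distances up to $1$. Thus
\[
f(x)=\int_0^{x_1}\varphi(u)\,du+\frac12\sum_{i=2}^nx_i^2
\]
belongs to the required class; here $x_i$ are the coordinates of $x$. All corrections in \eqref{eq:phi} have zero integral. Hence on the open set $\{x_1\notin I\}$ the function $f$ does not depend on the variables $\theta_{I'}$ with $I'\subseteq I$.

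The last $n-1$ coordinates of $a$ can be fixed arbitrarily, and we follow only the first coordinates of the points. So we write the proof for $n=1$. Let $a$ be independent of the $\theta_I$ and uniform on $\varphi(I_0)=\frac32I_0$, where $I_0$ is any fixed interval of level $0$. With probability one the point $x_*=\varphi^{-1}(a)$ lies in a unique interval $I_k$ of each level. This interval is determined by $a$ and $\varphi_k$. Put $s_k=s_{I_k}$.

In case (a) we claim that with probability one
\begin{equation}\label{eq:dpos}
\inf_kd(s_k)>0 .
\end{equation}
Fix all $\theta_I$ and take, for a moment, the intervals $I_k$ around a uniformly distributed point of $I_0$. Each of the sequences $s_k-1$ and $2-s_k$ has the form $\frac12\prod_{i<k}(1+\zeta_i)$, where the $\zeta_i$ are martingale differences with $|\zeta_i|\le\delta_i\le\frac12$. Since $\sum\delta_i^2<\infty$, both $\sum\zeta_i$ and $\sum\zeta_i^2$ converge almost everywhere. So the products have positive limits. The Lipschitz function $\varphi$ maps the exceptional set to a null set, and \eqref{eq:dpos} follows.

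\emph{One level.} Consider a procedure which makes finitely many calls. Let $y_k$ be the first of its query points lying in $I_k$, if there is one. Define the events
\begin{align*}
E_k&=\{y_k\text{ exists},\ y_k\in I_{k+1},\ |W_{I_k}(y_k)|\ge\eta_k\},\\
E_k'&=\{|W_{I_k}|<\eta_k\text{ at some point of }I_{k+1}\}.
\end{align*}
Let $\mathcal F_k$ be generated by the seed, $a$, $I_k$ and all $\theta_I$ with $I\not\subseteq I_k$. These $\sigma$-algebras increase, and $E_k\in\mathcal F_{k+1}$. The oracle is local, so $\mathcal F_k$ determines all answers before the first query in $I_k$. Hence it determines $y_k$. Since $I_k$ depends only on $a$ and on the variables of levels less than $k$, the conditional distribution of $\theta_{I_k}$ given $\mathcal F_k$ is uniform on $[-1,1]$.

On $E_k$ both $a$ and $\varphi_{k+1}(y_k)$ lie in $\varphi_{k+1}(I_{k+1})$. So $|\varphi_{k+1}(y_k)-a|\le2s_k\ell_{k+1}$. By \eqref{eq:phi} this confines $\theta_{I_k}$ to an $\mathcal F_k$-measurable interval, and
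\[
\mathbb P(E_k\mid\mathcal F_k)\le\pi_k:=\frac{2s_k}{M_k\delta_k\eta_kd(s_k)} .
\]

Next, condition on all $\theta_I$ and on $I_0,\dots,I_k$. Then $a$ is uniform on $\varphi(I_k)$. The subintervals of level $k+1$ which meet $\{|W_{I_k}|<\eta_k\}$ have total length at most $4(\eta_k+1/M_k)\ell_k$, and the slopes of $\varphi_{k+1}$ on them are at most $\frac32s_k$. So the conditional probability of $E_k'$ is at most
\[
\pi_k':=6(\eta_k+1/M_k).
\]
The numbers $\pi_k,\pi_k'$ do not depend on the procedure. In case (a), $\pi_k+\pi_k'\to0$ with probability one, by \eqref{eq:dpos} and the inequality $M_k\delta_k\eta_k\ge4\ln\bar k$. In case (b), $\pi_k+\pi_k'\le\frac12$.

\emph{Many levels.} Call a level $k$ \emph{regular} if neither $E_k$ nor $E_k'$ occurs. For a regular level, $y_k\notin I_{k+1}$ whenever $y_k$ exists. Moreover, $I_{k+1}$ contains no endpoint of $I_k$, and so $[x_*-\ell_{k+1},x_*+\ell_{k+1}]\subset I_k$.

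Let $k_1<\dots<k_R$ be the regular levels less than $J$. If some query is within $\ell_J$ of $x_*$, then it lies in $I_{k_R}$. Then the points $y_{k_1},\dots,y_{k_R}$ exist and are distinct, so the procedure makes at least $R$ calls. Apply Azuma's inequality to each of the two sequences of events. Except with probability $2\exp(-J^{1/3}/2)$ we have
\[
R\ge R_J:=J-\sum_{k<J}(\pi_k+\pi_k')-2J^{2/3}.
\]

For each $i=0,\dots,J$ use this for the following procedure with $i+2$ calls: query $x_0$, make the first $i$ calls of the given method, and then query $x^{(i)}$. We obtain
\begin{equation}\label{eq:tail}
\mathbb P\big(N(\ell_J)<R_J-2\big)\le2(J+1)\exp(-J^{1/3}/2).
\end{equation}
By the Borel--Cantelli lemma, with probability one $N(\ell_J)\ge R_J-2$ for all large $J$.

Given $\eps$, take the largest $J$ with $\ell_J\ge\eps$. Then $N(\eps)\ge N(\ell_J)$. In case (a) we have $R_J=(1-o(1))J$ and
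\[
\ln(1/\ell_J)=\sum_{k<J}\ln M_k=\big(\tfrac12+o(1)\big)J\ln J,
\]
so $J=(2+o(1))\Lambda(\eps)$. In case (b), $R_J\ge(\frac12-o(1))J$ and $J\sim\ln(1/\eps)/\ln M$. Thus the required estimates hold for almost all $(\theta_I)$, tilts and seeds, for every choice of $I_0$. By Fubini's theorem, almost every realization of $f$ has the stated property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smoothed}}\label{sec:proof-smoothed}

\begin{proof}
\emph{Lower bound.} Let $f$ be the random function from case (a) above. The triple $(\varkappa f,0,0)$ belongs to $\mathcal C$, and a tilt $a$ for $\varkappa f$ corresponds to the tilt $a/\varkappa$ for $f$. Neither $R_J$ nor the right-hand side of \eqref{eq:tail} depends on the method, and $R_J/J\to1$ in probability. The distribution of $a/\varkappa$ has bounded density and bounded support. Therefore, for every $\delta>0$, the probability that $N(\eps)<(2-\delta)\Lambda(\eps)$ tends to zero uniformly over all methods. Averaging over $f$, we get $\mathfrak N(\eps)\ge(2-o(1))\Lambda(\eps)$.

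\emph{Upper bound.} We check that the proof of Theorem~\ref{thm:upper} is uniform on $\mathcal C$. From now on constants depend only on $n,\sigma,\varkappa,L$.

The set $\Omega$ consists of the minimizer $x_*$. The residual $F_\gamma(x,y)$ is a subgradient of $\Phi_a$ at $x$, so $\varkappa\|x-x_*\|\le\|F_\gamma(x,y)\|$. Thus \eqref{eq:gEB} holds everywhere with $\mu=\varkappa$, and the constant $K$ is uniform. Put $\Delta_s=\Phi_a(x_s)-\Phi_a(x_*)$. By strong convexity $\Delta_0\le C$. Inequality \eqref{eq:linear} holds in every cycle, and $c_0r_s^2\le\Delta_s$. Hence $r_0\le C$ and $r_{s+i}\le C\vartheta^ir_s$ for all $s,i$, with a uniform $\vartheta<1$. This gives (P1) from the first cycle on. Inequality \eqref{eq:next} holds whenever $D$ is invertible, and it gives (P2). (If the Algorithm stops, we put $t_s=\infty$.) So \eqref{eq:count} holds uniformly, and it remains to estimate $\E U(T)$.

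The map $P_\tau$ is now single-valued and firmly nonexpansive. The map $\widetilde H(y)=F(y)+a$ is Lipschitz and does not depend on $a$. For $x_i=P_\tau(y_i)$ we have
\[
(\widetilde H(y_1)-\widetilde H(y_2),x_1-x_2)\ge\varkappa\|x_1-x_2\|^2,\qquad y_i=x_i+\tau(\widetilde H(y_i)-f'(x_i)).
\]
It follows that
\begin{equation}\label{eq:bilip}
c\|y_1-y_2\|\le\|\widetilde H(y_1)-\widetilde H(y_2)\|\le C\|y_1-y_2\| .
\end{equation}
Since $\widetilde H(y_*)=a$, the random point $y_*$ has density at most $C$ and lies in a nonrandom ball of radius $C$, on which $\|\widetilde H\|\le C$. Multiply $\widetilde H$ by a cut-off function equal to $1$ in the $5$-neighborhood of this ball, and apply \eqref{eq:square} and Chebyshev's inequality. We obtain matrices $A_j$ and numbers $\beta_j$, $j\ge0$, which satisfy $\|A_{j+1}-A_j\|\le\beta_j$, the measure estimate of Lemma~\ref{lem:local}(c), and
\[
\|A_j\|\le C,\qquad\E\sum_{j\ge0}\beta_j^2\le C .
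\]

If $\beta_j$ is less than a small constant, then $\|A_j^{-1}\|\le C$. Indeed, suppose that for a unit vector $e$ the norm $\|A_je\|$ is less than half of the lower constant in \eqref{eq:bilip}. Then the Lipschitz map $F(y)-A_j(y-y_*)$ has norm at least $c2^{-j}$ on a ball of radius $c2^{-j}$ with center $y_*+2^{-j-1}e$. This forces $\beta_j\ge c$.

The proof of Lemma~\ref{lem:cycle}(b) uses the convergence $A_j\to A$ only to bound $\|A_j^{-1}\|$, and only in the case $\beta_j\le b\le\eta$, where $\eta\to0$ as $r\to0$. So Lemma~\ref{lem:cycle}(b) holds with uniform $\bar r$ and $C$. At most $C$ cycles have $r>\bar r$, and at most $C$ cycles have any given index $j$. By \eqref{eq:sum},
\[
\E\,U(T)\le C+C\,\E\sum_{j(\bar r)\le j\le2T}p_j\le\frac{CT}{\ln^4T}
\]
for large $T$. Taking the mean in \eqref{eq:count} with $T=\ln(K/\eps)$, we get $\E N(\eps)\le(2+o(1))\Lambda(\eps)$ uniformly on $\mathcal C$.
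\end{proof}

\end{document}
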